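# A Short Proof of the Recovery Guarantee for Compressive Sensing on Perturbed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal that is sparse in the Fourier basis of a graph can be recovered from compressive measurements even when a few edges of the graph are specified wrongly. One decodes with every nearby graph and keeps the estimate that best predicts some held-out measurements. Ghosh and Rajwade showed that this is almost as accurate as decoding with the correct graph. Their proof imports a comparison theorem for cross-validation errors, which rests on a central limit approximation. We give a self-contained proof that is valid at every sample size. For Gaussian measurements it consists of one Gaussian integral and a union bound, and it gives a slightly smaller measurement count than theirs. A few more lines cover all sub-Gaussian measurements, with an explicit constant.

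## I. Introduction

Compressed sensing of a graph signal relies on its sparsity in the Graph Fourier Transform (GFT) basis, and a few wrong edges can destroy this sparsity. Ghosh and Rajwade [1] proposed to repair the graph by cross-validation (CV). Their main theorem [1, Thm. 1] concerns Brute-Force Graph Selection (BFGS), which tries all graphs within $d_0$ edge changes of a given $n$-node graph. It says that on the order of $d_0\ln n$ held-out measurements suffice to compete with a decoder that knows the correct graph.

The difficulty lies in bounding the probability that a poor estimate has a smaller CV error than a good one, since the two errors are correlated. The route in [1], [2], [3] computes the mean and variance of their difference and replaces its law by a normal law. It then bounds the normal tail, eliminates the correlation, and applies a monotonicity argument.

In this work, we avoid the law of the difference altogether. One exponential moment of the difference is enough. That moment is given by a $2\times2$ determinant, in which the correlation appears as a square that can be dropped. Our contributions are:

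- We prove the guarantee for Gaussian matrices with the constant of [1], and in fact a smaller one. We quote no comparison theorem, limit theorem or concentration inequality.
- We prove it for all sub-Gaussian matrices. A footnote in [1] says that the constant must be adjusted in this case, and we supply an explicit one.
- We remove the assumption, made in the proof in [1], that there are enough CV measurements for the normal approximation to be treated as exact.

Sec. II gives the model and reviews earlier work. Sec. III states the algorithm and its guarantee, and Sec. IV concludes. The entire proof is in Sec. V of the supplementary material. Sec. VI, which the proof does not use, shows that two broader readings of the wording in [1] are false.

## II. Problem Statement

A fixed signal $x^*\in\mathbb R^n$ lies on the nodes of an unknown undirected, unweighted graph $\mathcal G_{\rm actual}$. We observe

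$$y=\Phi x^*+\eta,$$

where $\Phi$ is $m\times n$, and $\eta\sim\mathcal N(0,\sigma^2I)$ is independent of $\Phi$, with $\sigma\ge0$. The entries of $\Phi$ are i.i.d. and sub-Gaussian, with mean 0 and variance 1. Thus for some $K\ge1$,

$$\mathbb E\,e^{s\Phi_{ij}}\le e^{K^2s^2/2}\qquad\text{for all }s\in\mathbb R.\tag{1}$$

We are given a graph $\mathcal G_{\rm nominal}$. Call a graph *admissible* if it differs from $\mathcal G_{\rm nominal}$ by at most $d_0$ edge additions or deletions. The actual graph is assumed to be admissible. For each admissible $\mathcal G$, fix a GFT matrix $V_{\mathcal G}$, that is, an orthonormal eigenbasis of its Laplacian. The task is to recover $x^*$ and, where possible, $\mathcal G_{\rm actual}$. Sparsity of $x^*$ in the actual GFT basis motivates the algorithm but is not needed in the proof.

### A. Related Work

**Cross-Validation in Compressed Sensing:** This use of CV goes back to Boufounos, Duarte and Baraniuk [4]. Ward [5] obtained finite-sample guarantees by applying the Johnson–Lindenstrauss lemma to each error vector separately. Her bound has the right logarithmic dependence on the number of estimates, but it does not give the constant of [1]. Zhang, Chen, Boufounos and Gu [2], [3] compare two estimates jointly through a normal approximation. Their theorem underlies the argument in [1], which is the only earlier proof of the guarantee known to us. We retain their device of treating the noise as an extra coordinate, and the union bound over poor estimates used in [1].

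**Sign Changes under Random Projection:** The identity $\|Au\|^2-\|Av\|^2=\langle A(u-v),A(u+v)\rangle$, familiar from the Pitman–Morgan test for correlated variances [6], turns our comparison into a question about the sign of a projected inner product. For Gaussian $A$, the exact probability of a sign change was found by Durrant and Kabán [7]; see also [8, Thm. 3.1]. Related exponential bounds appear in [9], [10]. The Gaussian case of our Lemma 1 could be obtained by deriving that exact law, estimating its tail and bounding the angle between $u-v$ and $u+v$. We therefore do not claim the inequality itself as new. Our proof needs none of these three steps.

**Exponential Moments:** Our tool is Chernoff's method [11]. The sub-Gaussian case uses two textbook devices [12, Ch. 2]: linearizing a square with an auxiliary Gaussian variable, and the power series estimate from the proof of Bernstein's inequality. Both are written out in full.

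## III. Method

### A. Brute-Force Graph Selection

Split the measurements into $m_{\rm r}$ reconstruction rows $(y_{\rm r},\Phi_{\rm r})$ and $m_{\rm cv}$ CV rows $(y_{\rm cv},\Phi_{\rm cv})$. Let $\Gamma$ be a finite set of regularization parameters, and write $\|\cdot\|$ for the Euclidean norm. Each pair $p=(\mathcal G,\mu)$, with $\mathcal G$ admissible and $\mu\in\Gamma$, gives a LASSO estimate and a CV error:

$$\hat x^p\in\arg\min_x\ \|y_{\rm r}-\Phi_{\rm r}x\|^2+\mu\|V_{\mathcal G}^Tx\|_1,\qquad \epsilon^p_{\rm cv}=\|y_{\rm cv}-\Phi_{\rm cv}\hat x^p\|^2.\tag{2}$$

The estimates are computed from the reconstruction rows alone. Let $\hat x_{\mathcal G}$ be an estimate with least CV error among those using $\mathcal G$, and put $\hat x_{\rm actual}=\hat x_{\mathcal G_{\rm actual}}$. BFGS selects a graph $\hat{\mathcal G}$ whose estimate has least CV error, and returns $\hat x_{\rm bf}=\hat x_{\hat{\mathcal G}}$. Ties may be broken in any way.

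### B. Recovery Guarantees and Bounds

Set $\kappa=1$ if the entries of $\Phi$ are Gaussian, and $\kappa=16K^4$ otherwise.

**Theorem 1 (Recovery Guarantee for BFGS).** *Let $c>1$ and $\delta\in(0,1)$, and suppose that*

$$m_{\rm cv}\ \ge\ 2\kappa\Big(\frac{c+1}{c-1}\Big)^2\Big\{\ln|\Gamma|+2d_0\ln n+\ln\frac1\delta\Big\}.\tag{3}$$

*Then, with probability greater than $1-\delta$,*

$$\|\hat x_{\rm bf}-x^*\|^2\ <\ R:=c\,\|\hat x_{\rm actual}-x^*\|^2+(c-1)\sigma^2.\tag{4}$$

*On the same event, if*

$$\|\hat x_{\mathcal G}-x^*\|^2\ge R\quad\text{for every admissible }\mathcal G\ne\mathcal G_{\rm actual},\tag{5}$$

*then $\hat{\mathcal G}=\mathcal G_{\rm actual}$ and $\hat x_{\rm bf}=\hat x_{\rm actual}$.*

*In the degenerate case $R=0$, where no estimate can satisfy (4), read (4) as $\hat x_{\rm bf}=x^*$ and take the inequality in (5) to be strict.*

The hypothesis printed in [1] is

$$m_{\rm cv}\ \ge\ 4\Big(1+\frac{2c}{(c-1)^2}\Big)\Big\{\ln|\Gamma|+\ln(d_0+1)+2d_0\ln n+\ln\frac1\delta\Big\}.\tag{6}$$

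Since

$$4\Big(1+\frac{2c}{(c-1)^2}\Big)=2\Big(\frac{c+1}{c-1}\Big)^2+2,$$

condition (6) implies (3) with $\kappa=1$, for all values of the parameters.

**Remark on the Estimates:** The description of the decoder in [1] includes a final refit on all $m$ measurements. The proof there concerns the estimates (2), whose CV errors are the ones being compared, and so does Theorem 1. For refitted estimates the assertion is false (Sec. VI).

**Remark on the Distribution:** Condition (6) is displayed in [1] under a sub-Gaussian assumption. The accompanying footnote explains that the constant comes from the Gaussian case and changes with the distribution. This is the role of $\kappa$. Some such factor is necessary, because (6) alone does not suffice for every sub-Gaussian law (Sec. VI).

## IV. Conclusion and Future Work

The BFGS guarantee follows from one exponential moment and a count of the estimates. The proof uses nothing about the estimates except their number and their independence of the CV rows. It therefore applies equally to other regularizers, such as graph total variation.

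Two questions remain: (1) finding the best dependence of $\kappa$ on the distribution, which we have not optimized; and (2) treating the greedy algorithm of [1], whose later candidates depend on the CV rows, without a union bound over all graphs it might visit.

## References

[1] S. Ghosh and A. Rajwade, "Compressive recovery of signals defined on perturbed graphs," arXiv:2402.07637, 2024.

[2] J. Zhang, L. Chen, P. T. Boufounos, and Y. Gu, "On the theoretical analysis of cross validation in compressive sensing," in *Proc. ICASSP*, 2014.

[3] J. Zhang, L. Chen, P. T. Boufounos, and Y. Gu, "Cross validation in compressive sensing and its application of OMP-CV algorithm," arXiv:1602.06373, 2016.

[4] P. Boufounos, M. F. Duarte, and R. G. Baraniuk, "Sparse signal reconstruction from noisy compressive measurements using cross validation," in *Proc. IEEE Workshop on Statistical Signal Processing*, 2007.

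[5] R. Ward, "Compressed sensing with cross validation," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[6] E. J. G. Pitman, "A note on normal correlation," *Biometrika*, vol. 31, 1939. See also W. A. Morgan in the same volume.

[7] R. J. Durrant and A. Kabán, "Sharp generalization error bounds for randomly-projected classifiers," in *Proc. ICML*, pp. 693–701, 2013.

[8] T. Tadić, C. Becker, and J. Neville, "Node similarities under random projections: Limits and pathological cases," arXiv:2404.10148; *Proc. ICLR*, 2025.

[9] A. Kabán, "Improved bounds on the dot product under random projection and random sign projection," in *Proc. KDD*, 2015.

[10] A. Kabán and R. J. Durrant, "Structure from randomness in halfspace learning with the zero-one loss," *J. Artif. Intell. Res.*, 2020.

[11] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Ann. Math. Statist.*, vol. 23, 1952.

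[12] M. J. Wainwright, *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

---

# Supplementary Material

## V. Statement and Proof of Key Theorem

We prove Theorem 1 in a slightly stronger form: under (3), the bound (4) holds even with $\hat x_{\rm actual}$ replaced by the most accurate of all the estimates $\hat x^p$.

Write the CV noise as $\sigma\xi$ with $\xi$ standard Gaussian, and put

$$A=[\,\Phi_{\rm cv}\ \ \xi\,],\qquad u_p=\begin{bmatrix}x^*-\hat x^p\\ \sigma\end{bmatrix},\qquad \rho=\frac{c-1}{c+1}.$$

Then $\epsilon^p_{\rm cv}=\|Au_p\|^2$ and $\|u_p\|^2=\|\hat x^p-x^*\|^2+\sigma^2$. The matrix $A$ is independent of the vectors $u_p$. Its rows are i.i.d., with independent entries of mean 0 and variance 1 that satisfy (1).

**Lemma 1.** *For fixed vectors $u\neq0$ and $v$ with $\|u\|^2\ge c\|v\|^2$,*

$$\Pr\big[\|Au\|\le\|Av\|\big]\le e^{-m_{\rm cv}\rho^2/(2\kappa)}.$$

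*Proof.* The event can only grow if we shorten $u$, or replace $v=0$ by $u/\sqrt c$. So assume $\|u\|^2=c\|v\|^2>0$. We remain free to scale $u$ and $v$ by a common factor.

For a row $a$ of $A$, let $Z=\langle a,u\rangle^2-\langle a,v\rangle^2$. The event says that $m_{\rm cv}$ independent copies of $Z$ have a nonpositive sum. By Markov's inequality, its probability is at most $(\mathbb E\,e^{-tZ})^{m_{\rm cv}}$ for every $t>0$. It thus suffices to choose the scale and $t$ so that $\mathbb E\,e^{-tZ}\le e^{-\rho^2/(2\kappa)}$.

**Gaussian entries:** Take $t=\frac12$, $\|u\|^2=\frac{c-1}{2}$ and $\|v\|^2=\frac{c-1}{2c}$. The matrix $B=I+uu^T-vv^T$ is positive definite because $\|v\|<1$. The identity $\det(I+PQ)=\det(I+QP)$ gives

$$\det B=(1+\|u\|^2)(1-\|v\|^2)+\langle u,v\rangle^2\ \ge\ \frac{(c+1)^2}{4c}=\frac1{1-\rho^2}.$$

Hence

$$\mathbb E\,e^{-Z/2}=\int_{\mathbb R^{n+1}}\frac{e^{-a^TBa/2}}{(2\pi)^{(n+1)/2}}\,da=(\det B)^{-1/2}\le\sqrt{1-\rho^2}\le e^{-\rho^2/2}.$$

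**Sub-Gaussian entries:** Scale so that $\|u\|^2+\|v\|^2=1/(4K^2)$, and take $t=\mathbb EZ=\rho/(4K^2)<1$. For a unit vector $w$ and an independent $g\sim\mathcal N(0,1)$, applying (1) to each entry of $a$ gives

$$\mathbb E\,e^{\langle a,w\rangle^2/(4K^2)}=\mathbb E\,e^{g\langle a,w\rangle/(\sqrt2K)}\le\mathbb E\,e^{g^2/4}=\sqrt2.$$

Now $|Z|\le\langle a,u\rangle^2+\langle a,v\rangle^2$. This sum is a convex combination of two variables of the form $\langle a,w\rangle^2/(4K^2)$, with weights $4K^2\|u\|^2$ and $4K^2\|v\|^2$. By convexity, $\mathbb E\,e^{|Z|}\le\sqrt2<\frac32$. Since $t<1$, the exponential series gives $e^{-tZ}\le1-tZ+t^2(e^{|Z|}-1)$. Therefore

$$\mathbb E\,e^{-tZ}\le1-t^2+\frac{t^2}2\le e^{-t^2/2}=e^{-\rho^2/(32K^4)}.\qquad\square$$

**Proof of Theorem 1.** An admissible graph can be specified by a list of $d_0$ items, each a pair of nodes or a blank. So the number of pairs $p$ is at most

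$$|\Gamma|\Big(\binom n2+1\Big)^{d_0}\le M:=|\Gamma|\,n^{2d_0}.$$

Condition on the reconstruction rows, which fixes every $u_p$. Let $p^*$ minimize $\|u_p\|$, and let

$$S=\{p:\ u_p\ne0,\ \ \|u_p\|^2\ge c\|u_{p^*}\|^2\}.$$

As $p^*\notin S$, we have $|S|<M$. The pair $\hat p$ selected by BFGS satisfies $\|Au_{\hat p}\|\le\|Au_{p^*}\|$. By Lemma 1 and (3),

$$\Pr[\hat p\in S]\le\sum_{p\in S}\Pr\big[\|Au_p\|\le\|Au_{p^*}\|\big]\le(M-1)\frac{\delta}{M}<\delta.$$

The same bound holds after averaging over the reconstruction rows.

If $\hat p\notin S$, then either $u_{\hat p}=0$, so that $\hat x_{\rm bf}=x^*$, or

$$\|\hat x_{\rm bf}-x^*\|^2+\sigma^2<c\|u_{p^*}\|^2\le c\big(\|\hat x_{\rm actual}-x^*\|^2+\sigma^2\big).$$

Either alternative gives (4), with the stated reading when $R=0$. Finally, since $\hat x_{\rm bf}=\hat x_{\hat{\mathcal G}}$, (4) and (5) together rule out $\hat{\mathcal G}\ne\mathcal G_{\rm actual}$. $\square$

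## VI. Details Regarding the Scope of the Theorem

This section justifies the two remarks in Sec. III-B. Both counterexamples have $m\ll n$ and a 2-sparse spectrum, and neither depends on how ties are broken.

**Setup:** Let $\ell\to\infty$, and take

$$n=\ell^2,\quad\sigma=0,\quad d_0=1,\quad\Gamma=\{4\ell\},\quad c=\tfrac43,\quad x^*=(1,1,2,0,\dots,0)^T.$$

Condition (6) becomes $m_{\rm cv}\ge100\ln(2\ell^4/\delta)$.

The nominal graph has no edges and is given the standard basis. For the graph with the single edge $\{i,j\}$, replace $e_i,e_j$ by $(e_i\pm e_j)/\sqrt2$. The actual graph has the single edge $\{1,2\}$, and the nonzero GFT coefficients of $x^*$ for it are $\sqrt2$ and $2$. For every other admissible graph there are three or four nonzero coefficients, each of magnitude at least $1/\sqrt2$.

**Behaviour of the LASSO:** Suppose the LASSO uses a submatrix $\Phi'$ with $r\in\{\ell,4\ell\}$ rows. Put

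$$\lambda=2\ell/r,\qquad \theta^*=V_{\mathcal G}^Tx^*,\qquad H=V_{\mathcal G}^T\Phi'^T\Phi'V_{\mathcal G}/r.$$

In GFT coordinates, its objective divided by $r$ is $(\theta-\theta^*)^TH(\theta-\theta^*)+2\lambda\|\theta\|_1$.

By Bernstein's inequality [12, Ch. 2], an average of $r$ i.i.d. centred sub-exponential variables exceeds a fixed $\varepsilon>0$ in magnitude with probability at most $2e^{-\gamma r}$, where $\gamma>0$ depends only on $\varepsilon$ and their law. Apply this to the $\ell^4$ entries of $\Phi'^T\Phi'/r-I$. Every basis vector has $\ell_1$-norm at most $\sqrt2$, so $\max_{\mathcal G,i,j}|(H-I)_{ij}|\to0$ in probability.

Let $T$ be the support of $\theta^*$, so $|T|\le4$. As $H_{TT}\to I$, the minimizer $\hat\theta$ among vectors supported on $T$ tends to the soft-thresholding of $\theta^*$ at level $\lambda$. Also $\max_{j\notin T}|(H(\hat\theta-\theta^*))_j|\to0$, so the optimality conditions off $T$ hold strictly. With probability tending to one, $\hat\theta$ is therefore the unique LASSO solution, and its squared error is

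$$\sum_j\min\{(\theta_j^*)^2,\lambda^2\}+o(1).\tag{7}$$

This holds uniformly in $\mathcal G$, because only finitely many vectors $\theta^*_T$ occur.

For $r=4\ell$, (7) tends to $\frac12$ for the actual graph and is at least $\frac34-o(1)$ for all others. Since $c\cdot\frac12=\frac23<\frac34$, *every wrong graph violates (4) when $4\ell$ rows are used*, with probability tending to one.

**Failure after refitting:** Let $\Phi$ be Gaussian, with $m_{\rm r}=\ell$ and $m_{\rm cv}=3\ell$. For large $\ell$, (6) holds with $\delta=\frac12$. By (7) with $\lambda=2$, the squared errors for the edges $\{1,2\}$ and $\{1,3\}$ tend to $6$ and $\frac{11}2$ respectively. By the law of large numbers, so do their CV errors divided by $m_{\rm cv}$. Hence, with probability tending to one, a wrong graph is selected, and the estimates refitted on all $4\ell$ rows violate (4).

**Failure of a distribution-free constant:** Let each entry of $\Phi$ be $0$ with probability $399/400$, and $\pm20$ with probability $1/800$ each. Take $m_{\rm r}=4\ell$ and $m_{\rm cv}=\ell$, with no refit. With probability tending to one, the vectors $x^*-\hat x_{\mathcal G}$ for the edges $\{1,2\}$ and $\{1,3\}$ are supported on the first three nodes. There they tend respectively to

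$$\tfrac12\big(\tfrac1{\sqrt2},\tfrac1{\sqrt2},1\big)\qquad\text{and}\qquad\tfrac12\big(0,1,\sqrt2\big).$$

Consider the event that the $(1,1)$ entry is the only nonzero entry in the first three columns of $\Phi_{\rm cv}$. It is independent of the reconstruction rows and has probability

$$\tfrac1{400}\big(\tfrac{399}{400}\big)^{3\ell-1}\ge\tfrac1{400}\,e^{-\ell/133}.$$

On this event the two CV errors tend to $50$ and $0$, so a wrong graph is selected. Thus (4) fails with probability at least $(1-o(1))\,e^{-\ell/133}/400$. However, (6) holds with $\delta=2\ell^4e^{-\ell/100}$, which is smaller than this for large $\ell$.
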